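\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Fqs}{\mathbb{F}_{q^s}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\rk}{rk}

\title{Private Information Retrieval over Random Linear Networks with Curious Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies private information retrieval (PIR) when the responses of the servers are mixed by a random linear network whose relays are curious. The files are stored on $n$ servers with an $[n,k]$ generalized Reed--Solomon code. The requested index must be perfectly hidden from an adversary who knows the files, controls $t$ servers, and observes any $e$ linear combinations of the response packets. The upload is negligible, the servers share no randomness, and the number of files tends to infinity. Let $N=n-k-t+1$. For deterministic servers the capacity is shown to be $\max\{N-ke,0\}/n$, so one observed link costs as much as $k$ colluding servers. Local randomness at the servers increases the capacity if and only if $N/k^2<e<N$. With local randomness and $e<N$, the capacity lies between $N\xi/n$ and $N\xi/n+6/k+10/\sqrt n$, where $\xi\in(0,1)$ solves $1-\xi+\xi\ln\xi=e/N$. The upper bounds hold for every linear MDS storage code, for every network field, and for nonlinear schemes.
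\end{abstract}

\section{Introduction}

Private information retrieval (PIR) \cite{chor} lets a user download one of $m$ files while keeping its index secret. When the files are long, the queries are negligible in size, and a scheme is judged by its rate, the ratio of the file size to the download. As $m\to\infty$, the best rate is $1-t/n$ for $n$ replicated servers of which $t$ collude \cite{sjcoll}. It is $1-k/n$ for non-colluding servers that store an $[n,k]$ maximum distance separable (MDS) code \cite{bucoded}. For generalized Reed--Solomon (GRS) storage and $t$ colluding servers, the star product scheme \cite{fghk} has rate
\[
N/n,\qquad N=n-k-t+1 .
\]
Schemes for few files, and converses for classes of linear schemes, are given in \cite{sjconj,holzbaur,squeeze}. In these works each server has its own link to the user.

Tajeddine, Wachter-Zeh and Hollanti \cite{twh} replaced the links by random linear networks, whose nodes forward random linear combinations of packets \cite{ho}. Mart\'inez-Pe\~nas \cite{mp} reduced the field size needed in that model. In both papers the packets of different servers are never combined, and the rate is that of the star product scheme. The case of intermediate nodes that collude is proposed in \cite{twh} as future work.

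The downlink of a PIR system has many sources and one sink, so a relay will typically combine the responses of several servers. We ask what it costs to hide the index from such relays. With separate links the question does not arise, because a response says no more about the index than the query that produced it. A combination of responses, however, depends on many queries at once.

Earlier work on eavesdroppers protects the \emph{contents} of a transmission. For a single source, Silva and Kschischang \cite{sk} show that $e$ tapped links cost $e$ packets, whatever the network. In PIR, Wang, Sun and Skoglund \cite{wss} hide the files from an eavesdropper using randomness shared by the servers, and Banawan and Ulukus \cite{buwtc} do so with noise that each server generates locally. The eavesdroppers in \cite{wss,buwtc} see unmixed responses. Our adversary already knows the files and wants the index. To our knowledge this problem has not been studied, and the rate $(N-e)/n$ suggested by \cite{sk} turns out to be unattainable in general.

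\emph{Contributions:} We assume GRS storage, one response packet per server, negligible upload, no randomness shared by the servers, and $m\to\infty$. The upper bounds need only linear MDS storage and allow nonlinear schemes.
\begin{itemize}
\item A scheme is given in which each packet has $r$ layers with increasing amounts of local noise. Its rate is
\begin{equation}\label{eq:rate}
\Phi_r=\frac{k}{rn}\Big(N\big(1-(1-1/k)^r\big)-e\Big)
\end{equation}
whenever this is positive (Theorem~\ref{th:scheme}).
\item For deterministic servers the capacity is exactly $\max\{N-ke,0\}/n$. Randomized servers do strictly better if and only if $N/k^2<e<N$ (Theorem~\ref{th:exact}). This determines their capacity outside that range.
\item For all $e<N$, the capacity with randomized servers is $N\xi/n$ up to an additive error of $6/k+10/\sqrt n$, where $1-\xi+\xi\ln\xi=e/N$ (Theorem~\ref{th:asym}). This determines the capacity as $k\to\infty$, uniformly in the other parameters.
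\end{itemize}
For example, if $e=N/10$ and $k\ge10$, deterministic servers have capacity zero, while randomized servers achieve more than $58\%$ of the untapped rate $N/n$.

\section{Preliminaries}

\subsection{Notation}

The main symbols are collected below.
\begin{center}
\begin{tabular}{|c|l|}
\hline
$m$, $L$ & Number of files; size of a file in $\Fq$-symbols\\\hline
$n$, $k$ & Number of servers; dimension of the storage code\\\hline
$t$, $e$ & Number of colluding servers; number of tapped links\\\hline
$N$ & $n-k-t+1$\\\hline
$X^f$, $\theta$ & File $f$; index of the requested file\\\hline
$Y_j$, $Q_j$, $R_j$ & Data, query and response of server $j$\\\hline
$\delta$ & Length of a response packet over $\Fq$\\\hline
\end{tabular}
\end{center}
Throughout, $k,t,e\ge1$ and $k+t\le n$. We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $R_J=(R_j)_{j\in J}$. Entropies and $\log$ are to base $q$. The function
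\[
\varphi(x)=1-x+x\ln x=\int_0^1(1-x/y)^+\,dy
\]
decreases from $1$ to $0$ on $[0,1]$. For $e<N$, we let $\xi\in(0,1)$ be the solution of $\varphi(\xi)=e/N$.

We use the defect form of Rado's theorem.

\begin{proposition}[\cite{rado,perfect}]\label{pr:rado}
Let $E_1,\dots,E_h$ be subspaces of a finite-dimensional vector space. The largest dimension of the span of vectors $v_1\in E_1,\dots,v_h\in E_h$ is
$\min_{S\subseteq[h]}\big(\dim\sum_{i\in S}E_i+h-|S|\big)$.
\end{proposition}

\subsection{Storage Codes and the Star Product}

An $[n,k]$ GRS code is a set $\{(v_jF(\alpha_j))_{j\in[n]}:\deg F<k\}$, where the $\alpha_j$ are distinct and the multipliers $v_j$ are nonzero. We write $\star$ for the coordinatewise product of vectors. The star product of two codes is the span of the products of their words.

The storage codes in \cite{twh} are Gabidulin codes. They are MDS, so our upper bounds cover all of them. Our scheme covers those in the following remark, which is an instance of the classical link between Cauchy matrices and GRS codes \cite{rs}.

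\begin{remark}
Let $q,s\ge n$, let $\Fqs=\Fq(\gamma)$, and let $\alpha_1,\dots,\alpha_n\in\Fq$ be distinct. The elements $1/(\gamma-\alpha_j)$ are linearly independent over $\Fq$, as $\gamma$ has degree at least $n$. The Gabidulin code with these evaluation points is spanned by the rows $(1/(\gamma^{q^i}-\alpha_j))_j$, $0\le i<k$. By partial fractions it is the GRS code with $v_j=\prod_{i<k}(\gamma^{q^i}-\alpha_j)^{-1}$.
\end{remark}

\subsection{System Model}

The files $X=(X^1,\dots,X^m)$ are independent and uniform in $\Fqs^{\beta\times k}$, so $L=s\beta k$. Let $g_1,\dots,g_n$ be the columns of a generator matrix of an $[n,k]$ MDS code $\cC$ over $\Fqs$. Server $j$ stores $Y_j=(Y_j^1,\dots,Y_j^m)$, where $Y_j^f=X^fg_j$. Any $k$ of the $Y_j$ are independent and determine $X$. In the terms of \cite{twh}, each server holds one column.

The index $\theta$ is uniform in $[m]$. The user draws queries $Q=(Q_1,\dots,Q_n)$ from a finite set $\cQ$, with $(\theta,Q)$ independent of $X$, and sends $Q_j$ to server $j$. As in \cite{twh}, queries to different servers are not mixed. A curious relay on the uplink to server $j$ is therefore counted as if server $j$ colluded.

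Server $j$ returns one packet $R_j\in\Fq^{\delta}$, which may depend on its own private randomness. Thus, given $(X,\theta,Q)$, the responses are independent, and the law of $R_j$ depends only on $(Q_j,Y_j)$. The servers are \emph{deterministic} if each $R_j$ is a function of $(Q_j,Y_j)$.

\subsection{Random Linear Network Coding}

Let $R\in\Fq^{n\times\delta}$ have rows $R_j$. The packets are lifted by headers of length $n$, which we neglect. Every link of the downlink then carries $bR$ for some $b\in\Fq^{1\times n}$ that can be read from the header. We assume that the transfer matrix to the user is invertible, so the user obtains $R$.

Relays with $e$ incoming links in total observe $BR$ for some $B\in\Fq^{e\times n}$. Neither the topology nor the coefficients are known in advance, so, as in \cite{sk}, a scheme must withstand every $B$.

\subsection{PIR Scheme and PIR Rate}

\begin{definition}
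A \emph{$(t,e)$-private scheme} satisfies the following two conditions.
\begin{itemize}
\item Decodability: $X^\theta$ is a function of $(\theta,Q,R)$.
\item Privacy: $(X,Q_T,R_T,BR)$ is independent of $\theta$ for every $T\subseteq[n]$ with $|T|\le t$ and every $B\in\Fq^{e\times n}$.
\end{itemize}
Its \emph{rate} is $L/(n\delta)$. A rate is \emph{achievable} for $m$ files if it is the limit of the rates of a sequence of such schemes with $L\to\infty$ and $\log|\cQ|=o(L)$. Let $C_m$ be the supremum of the achievable rates. The \emph{capacity} is $C=\lim_{m\to\infty}C_m$. With deterministic servers it is denoted by $C_{\det}$.
\end{definition}

The limit exists because setting one file to zero shows that $C_{m+1}\le C_m$. Including $X$ in the adversary's view is standard, see e.g.\ \cite{wss,buwtc}, and models a public database. The condition $\log|\cQ|=o(L)$ is the usual assumption that the upload is negligible. It matters here, since with long queries the user could send each server a one-time pad.

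\section{PIR over a Network with Curious Relays}\label{sec:scheme}

We first show why a new scheme is needed.

\begin{example}
Take the star product scheme with $n=3$, $k=2$ and $t=1$, and view $Y_j$ as an $m\times\beta$ matrix. In the first round, $Q_2=Q_3$ is a uniform row vector of length $m$, and $Q_1-Q_2$ is the unit vector at $\theta$. The responses are $R_j=Q_jY_j$. Suppose a relay sees
\[
R_1+R_2=Q_1Y_1+Q_2Y_2 .
\]
For long files, the $2m$ rows of $Y_1$ and $Y_2$ are linearly independent with high probability. The relay can then solve for both queries, and so learns $\theta$.
\end{example}

In the same way, one link can expose $k$ queries. To do so it has to combine $k$ packets, and it then also collects any noise that those packets contain. The scheme below exploits this.

Let $\cC$ be a GRS code. Each server can divide its data by its multiplier, so we take the multipliers of $\cC$ to be $1$. Fix $r\ge1$ and put
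\[
\eta_i=(1-1/k)^i,\qquad \ell=k^{r-1},\qquad u_i=\ell\eta_i,\qquad u=\sum_{i=0}^{r-1}u_i=k\ell(1-\eta_r),
\]
\[
\tau=tu+ke\ell,\qquad c=nu-(k-1)u-\tau=Nu-ke\ell .
\]
Here $\eta_0=1$, and $u_0,\dots,u_{r-1}$ are integers. Assume $c>0$. Let $I=[n]\times[u]$, and split $[u]$ into \emph{layers} of sizes $u_0,\dots,u_{r-1}$.

The scheme uses finitely many public constants from the algebraic closure of $\Fqs$. Let $\E$ be a finite extension of $\Fqs$ containing them, and take $\beta=cp\,[\E:\Fqs]$ with $p$ large. By grouping rows, each file becomes $c$ stripes, each consisting of $p$ rows over $\E$. From stripe $b$ of file $f$, server $j$ holds a vector $Y_j^{f,b}\in\E^p$.

Choose a polynomial $\pi$ of degree $u$ such that each $\pi-\alpha_j$ has $u$ distinct roots $x_{j,1},\dots,x_{j,u}$. One may take $x^u+x$ if the characteristic divides $u$, and otherwise $x^u+\gamma$ with $\gamma\notin\{\alpha_1,\dots,\alpha_n\}$. This use of a polynomial that is constant on groups of points follows \cite{tb}. Define two codes in $\E^I$:
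\[
\hat\cC=\{(F(\pi(x_{j,a})))_{(j,a)}:\deg F<k\},\qquad
\cD=\{(v_{j,a}F(x_{j,a}))_{(j,a)}:\deg F<\tau\}.
\]
The first is the storage code over $\E$ with each coordinate repeated $u$ times. The product $\hat\cC\star\cD$ lies in a GRS code of length $nu$ and dimension $(k-1)u+\tau=nu-c$.

We also fix invertible $\ell\times\ell$ matrices $M_{j,i}=(M'_{j,i}\;\,M''_{j,i})$ for $j\in[n]$ and $0\le i<r$, where $M'_{j,i}$ has $u_i$ columns. These matrices and the nonzero multipliers $v_{j,a}$ are chosen in the proofs below. Finally, fix distinct positions $(j_b,a_b)\in I$, $b\in[c]$. There are $k$ rounds, with independent randomness. They are sent together, and a server's packet is the concatenation of its $k$ responses.

\textbf{Query:} In round $z\in[k]$ the user forms a matrix $Q$ with rows indexed by $I$ and columns indexed by $(f,b)\in[m]\times[c]$. The columns are drawn independently and uniformly from $\cD$. Then, for each $b$, a $1$ is added to column $(\theta,b)$ in row $(j_b+z,a_b)$, where server indices are taken modulo $n$. Server $j$ receives the rows $(j,a)$, $a\in[u]$.

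\textbf{Server response:} Server $j$ computes the $u$ projections
\[
P_{j,a}=\sum_{f,b}Q_{(j,a),(f,b)}\,Y_j^{f,b}\in\E^p .
\]
Let $P_j^{(i)}\in\E^{u_i\times p}$ consist of the projections in layer $i$. The server draws independent uniform matrices $U_j^{(i)}\in\E^{(\ell-u_i)\times p}$ and sends the $r$ segments
\[
R_j^{(i)}=M'_{j,i}P_j^{(i)}+M''_{j,i}U_j^{(i)}\in\E^{\ell\times p},\qquad 0\le i<r .
\]
All servers expand their segments in the same basis of $\E$ over $\Fq$. The fraction of noise in segment $i$ is $\varepsilon_i=1-\eta_i$.

\textbf{Information retrieval:} The user inverts each $M_{j,i}$, discards the noise, and decodes the projections by treating the $c$ marked rows as erasures.

\begin{example}
Let $n=5$, $k=2$ and $t=e=1$, so that $N=3$. For $r=1$ there is no noise and the rate is $1/5$. For $r=2$ we have $\ell=2$, $u_0=2$ and $u_1=1$. A response consists of two plain projections, followed by a third projection mixed with one noise symbol. Choose the five noise directions $M''_{j,1}\in\E^2$ pairwise independent.

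A link carrying a single packet exposes at most $3$ rows of $Q$. On a link that combines two or more packets, the second segment is pure noise. Each of the two symbols of the first segment exposes at most $k=2$ combinations of rows. Together with one server, the adversary thus learns at most $3+4=\tau$ combinations. Each round yields $c=5$ symbols from $20$, so the rate is $1/4$.
\end{example}

The next lemma shows in general that all $r$ layers together obey the same leakage bound as the noiseless layer alone.

\begin{lemma}\label{le:leak}
The matrices $M_{j,i}$ can be chosen so that the following holds. For every $B\in\Fq^{e\times n}$ there is a subspace $\cL_B\subseteq\E^I$, not depending on the $v_{j,a}$, with $\dim\cL_B\le ke\ell$, such that in each round the law of $BR$ given $(X,Q)$ depends only on $X$ and $(\nu Q)_{\nu\in\cL_B}$.
\end{lemma}

\begin{proof}
Delete dependent rows of $B$. Let $B_j$ be its columns and $\cB$ its row space, and let $\cB(J)$ be the subspace of $\cB$ supported in $J$. We use the function
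\[
\sigma(\varepsilon)=\max_{J\subseteq[n]}\big(\dim\cB(J)-\varepsilon|J|\big),
\]
familiar from the principal partition of a matroid \cite{narayanan}. It satisfies $0\le\sigma(\varepsilon)\le e$ for $\varepsilon\ge0$.

Segment $i$ of $BR$ is $\sum_jB_j\otimes R_j^{(i)}$. In each of its $p$ columns, the noise is uniform on the span of the columns of the matrices $B_j\otimes M''_{j,i}$. Apply Proposition~\ref{pr:rado} to $\ell\varepsilon_i$ copies of each space $B_j\otimes\E^\ell$. The largest possible dimension of the noise span is
\[
\min_{J}\big(\ell\,\rk(B_j)_{j\notin J}+\ell\varepsilon_i|J|\big)=\ell\dim\cB-\ell\sigma(\varepsilon_i).
\]
It is attained whenever a certain nonzero polynomial in the entries of the $M''_{j,i}$ does not vanish. There are finitely many pairs $(B,i)$. Hence, over the algebraic closure, we can choose invertible $M_{j,i}$ that attain it for all of them.

The linear functionals of a column of segment $i$ have the form $\sum_j\lambda_jR_j^{(i)}$, where $\lambda=(\lambda_1,\dots,\lambda_n)\in\cB\otimes\E^{1\times\ell}$. Let $\Lambda_i$ be the space of those that cancel the noise, meaning that $\lambda_jM''_{j,i}=0$ for all $j$. Then
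\begin{equation}\label{eq:Lam}
\dim\Lambda_i=\ell\sigma(\varepsilon_i).
\end{equation}
Given $(X,Q)$, the columns of the segments are independent, and each is uniform on a coset of its noise span. So the law of $BR$ is determined by the values of the functionals in the spaces $\Lambda_i$.

For $\lambda\in\Lambda_i$, let $\mu(\lambda)\in\E^I$ equal $\lambda_jM'_{j,i}$ on layer $i$ of server $j$, and zero on the other layers. The value of $\lambda$ is
\[
\sum_{f,b}\ \sum_{(j,a)\in I}\mu(\lambda)_{j,a}\,Y_j^{f,b}\,Q_{(j,a),(f,b)} .
\]
Each of the $p$ coordinates of $(Y_j^{f,b})_{(j,a)\in I}$ is a word of $\hat\cC$. The value is therefore determined by $X$ and the vectors $\nu Q$ with $\nu\in\cL_i:=\hat\cC\star\mu(\Lambda_i)$. Put $\cL_B=\sum_i\cL_i$.

To bound $\dim\cL_i$, let $J$ attain the maximum in $\sigma(\varepsilon_{i+1})$, where $\varepsilon_r=1-\eta_r$. Let $\Lambda_i(J)$ consist of the $\lambda\in\Lambda_i$ supported in $J$. It is cut out of $\cB(J)\otimes\E^{1\times\ell}$ by $\ell\varepsilon_i|J|$ equations. Since $\ell(\varepsilon_{i+1}-\varepsilon_i)=u_i/k$,
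\begin{equation}\label{eq:LamJ}
\dim\Lambda_i(J)\ge\ell\dim\cB(J)-\ell\varepsilon_i|J|=\ell\sigma(\varepsilon_{i+1})+u_i|J|/k .
\end{equation}
The space $\hat\cC\star\mu(\Lambda_i(J))$ is supported on $u_i|J|$ coordinates. Each further basis vector of $\Lambda_i$ adds at most $\dim\hat\cC=k$ dimensions. By \eqref{eq:Lam} and \eqref{eq:LamJ},
\[
\dim\cL_i\le u_i|J|+k\big(\dim\Lambda_i-\dim\Lambda_i(J)\big)\le k\ell\big(\sigma(\varepsilon_i)-\sigma(\varepsilon_{i+1})\big).
\]
Summing over $i$ gives $\dim\cL_B\le k\ell\sigma(0)\le ke\ell$.
\end{proof}

\begin{theorem}\label{th:scheme}
For GRS storage, any number of files and any $r\ge1$, the rate $\Phi_r$ in \eqref{eq:rate} is achievable whenever it is positive. For $r=1$ the servers are deterministic and $\Phi_1=(N-ke)/n$.
\end{theorem}

\begin{proof}
\emph{Decodability.} In round $z$, each of the $p$ coordinates of $(P_{j,a})_{(j,a)\in I}$ is a word of $\hat\cC\star\cD$, plus the corresponding coordinate of $Y^{\theta,b}_{j_b+z}$ in position $(j_b+z,a_b)$ for each $b$. A GRS code of redundancy $c$ corrects $c$ erasures, so the user obtains these $c$ vectors. After $k$ rounds each stripe of $X^\theta$ is known at $k$ different servers, which determines it.

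The user gains $kcp$ symbols of $\E$ and downloads $knr\ell p$, so the rate is $c/(nr\ell)=\Phi_r$. The queries do not depend on $p$, so the upload is negligible as $p\to\infty$.

\emph{Privacy.} Fix $T$ and $B$. The adversary has $R_T$, so we may set the columns of $B$ in $T$ to zero. Then $R_T$ and $BR$ are independent given $(X,Q)$. Let $\cL$ be the span of $\cL_B$ and the unit vectors indexed by $T\times[u]$. Let $G$ be a generator matrix of $\cL$; it has $h\le\tau$ rows. By Lemma~\ref{le:leak}, the law of the view in one round, given $(X,\theta,Q)$, depends only on $X$ and $GQ$.

It suffices that $G$ maps $\cD$ onto $\E^h$, because then $GQ$ is uniform for every value of $(X,\theta)$. Let $V$ be the $nu\times h$ Vandermonde matrix of the points $x_{j,a}$. By the Cauchy--Binet formula,
\[
\det\big(G\operatorname{diag}(v)V\big)=\sum_{S\subseteq I,\ |S|=h}\det G_S\,\det V_S\prod_{(j,a)\in S}v_{j,a}.
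\]
Every $\det V_S$ is nonzero and some $\det G_S$ is nonzero, so this is a nonzero polynomial in $v$. We choose nonzero multipliers at which none of these finitely many polynomials vanishes. The rounds are independent given $(X,\theta)$, so the whole view is independent of $\theta$.
\end{proof}

\begin{corollary}\label{co:xi}
For GRS storage and $e<N$, we have $C\ge N\xi/n$.
\end{corollary}

\begin{proof}
Let $r$ be the least integer with $\eta_r\le\xi$. We have $\eta_i-\eta_{i+1}=\eta_i/k$, and $1-\xi/y$ increases with $y$. Hence
\[
1-\eta_r-\frac{r\xi}{k}=\sum_{i=0}^{r-1}(\eta_i-\eta_{i+1})\Big(1-\frac{\xi}{\eta_i}\Big)\ge\int_\xi^1\Big(1-\frac\xi y\Big)dy=\frac eN .
\]
This rearranges to $\Phi_r\ge N\xi/n$.
\end{proof}

\section{Upper Bounds on the PIR Rate}\label{sec:converse}

In this section $\cC$ is any linear MDS code and the scheme is arbitrary. Split $[n]$ into fixed sets $T$, $K$ and $\cN$ of sizes $t-1$, $k$ and $N$.

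A \emph{tap pattern} is a partition of $\cN$ into blocks $W$ of size at most $k$, together with matrices $B_W$ over $\Fq$ that have $|W|$ columns and at most $e$ rows in total. A matrix may have no rows. Put $Z_W=B_WR_W$. The \emph{cost} of a block is
\[
\Delta(W,B_W)=\sum_{j\in W}\Big(H(R_W\mid Z_W,Y_{W\setminus j},Q)-H(R_W\mid Z_W,Y_W,Q)\Big)\ge0 ,
\]
and the cost $\Delta$ of the pattern is the sum over its blocks.

The next lemma says that the file is essentially no larger than the cost of any pattern. The idea is that the adversary can sample a complete transcript consistent with its view. This transcript says almost nothing about $X^\theta$, yet it shares much information with the true responses. Conditionally independent copies are used as in \cite{zy}, and the averaging in Step 1 is the pinning argument of \cite{montanari,rt}.

\begin{lemma}\label{le:block}
For every $(t,e)$-private scheme, every tap pattern and every integer $h\ge1$,
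\[
L\le\Delta+\frac{n\delta}{h}+\frac{h(k\delta+L)}{m}+3n\kappa,\qquad \kappa=h\log(m|\cQ|).
\]
Consequently, if every scheme has a pattern of cost at most $D\delta$, where $D$ depends only on $n,k,t,e$, then $C\le D/n$. The same holds for deterministic servers and $C_{\det}$.
\end{lemma}

\begin{proof}
The consequence follows by dividing by $n\delta$ and letting $L$, then $m$, then $h$ tend to infinity. We prove the inequality.

Let $V=(X,Q_T,R_T,(Z_W)_W)$ and $\Omega^0=(\theta,Q,R)$. Adjoin $\Omega^i=(\theta^i,Q^i,R^i)$ for $i\in[h]$, and $\Omega'=(\theta',Q',R')$, so that $\Omega^0,\dots,\Omega^h,\Omega'$ are independent and identically distributed given $V$. We use three facts.
\begin{enumerate}
\item[(F1)] Each of $(V,\Omega^i)$ and $(V,\Omega')$ has the law of $(V,\Omega^0)$. In particular, $R'_T=R_T$ and $B_WR'_W=Z_W$.
\item[(F2)] For $j\in K$, the tuple $(V,R_j,\Omega^1,\dots,\Omega^h)$ is independent of $\theta$. Indeed, $(V,R_j)$ is independent of $\theta$ by privacy for $T\cup\{j\}$, and the copies are sampled from $V$ alone.
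\item[(F3)] Given $(V,\theta,Q)$, the responses $R_j$, $j\in K$, and the blocks $R_W$ are all independent. The law of $R_j$ is its law given $(Q_j,Y_j)$, and the law of $R_W$ is its law given $(Z_W,Y_W,Q)$. This holds because the responses are independent given $(X,\theta,Q)$ and the blocks are disjoint.
\end{enumerate}
We also use repeatedly that conditioning on a variable of entropy at most $\kappa$, such as $Q$ or $Q'$, lowers an entropy by at most $\kappa$.

\emph{Step 1: choosing the number of copies.} Let $\Pi^i=(X^{\theta^i},R^i_K)$, so that $\Pi^0=(X^\theta,R_K)$. The $\Pi^i$ are exchangeable jointly with $R'$. By the chain rule,
\[
n\delta\ge I(R';\Pi^1,\dots,\Pi^h)=\sum_{a=0}^{h-1}I(R';\Pi^0\mid\Pi^1,\dots,\Pi^a).
\]
Hence there is $a<h$ such that $\Psi=(\Pi^1,\dots,\Pi^a)$ satisfies
\begin{equation}\label{eq:pin}
I(R';X^\theta,R_K\mid\Psi)\le n\delta/h .
\end{equation}

\emph{Step 2: the servers in $K$.} For $j\in K$ let $S_j=\big(R_j,(Y_j^{\theta^i},R^i_j)_{1\le i\le a}\big)$. By the MDS property, $S_K$ and $(R_K,\Psi)$ determine each other. By (F2), $(X,S_j)$ is independent of $\theta$. As the files are independent,
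\begin{equation}\label{eq:single}
I(Y_j^\theta;S_j\mid\theta)=\frac1m\sum_{f=1}^mI(Y_j^f;S_j)\le\frac{H(S_j)}m\le\frac{h(\delta+L/k)}{m}.
\end{equation}
Let $\Sigma=(\theta^i,Q^i)_{0\le i\le a}$, where $(\theta^0,Q^0)=(\theta,Q)$. Then $H(\Sigma)\le\kappa$. Applying (F3) to each copy gives
\[
H(S_K\mid X,\theta)\ge H(S_K\mid V,\Sigma)=\sum_{j\in K}H(S_j\mid Y_j,\Sigma)\ge\sum_{j\in K}H(S_j\mid Y_j,\theta)-k\kappa .
\]
The $Y_j$, $j\in K$, are independent and determine $X$. It follows that
\[
\sum_{j\in K}H(Y_j,S_j\mid\theta)-H(Y_K,S_K\mid\theta)\le k\kappa .
\]
The left side is the relative entropy, averaged over $\theta$, between the joint law of the pairs $(Y_j,S_j)$ and the product of their laws. By data processing, it does not increase when each $Y_j$ is replaced by $Y_j^\theta$. Since $X^\theta$ is independent of $\theta$, we get
\[
I(X^\theta;R_K,\Psi)\le I(Y_K^\theta;S_K\mid\theta)\le\sum_{j\in K}I(Y_j^\theta;S_j\mid\theta)+k\kappa .
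\]
Together with \eqref{eq:pin} and \eqref{eq:single}, this yields
\begin{equation}\label{eq:free}
I(X^\theta;R',R_K)\le I(X^\theta;R_K,\Psi)+I(X^\theta;R'\mid R_K,\Psi)\le\frac{h(k\delta+L)}m+k\kappa+\frac{n\delta}h .
\end{equation}

\emph{Step 3: decoding.} Decodability gives $H(X^\theta\mid R)\le\kappa$. Since $R_T=R'_T$,
\begin{equation}\label{eq:dec}
L\le\kappa+I(X^\theta;R',R_K)+I(X^\theta;R_\cN\mid R',R_K).
\end{equation}
Write $H_W=H(R_W\mid Z_W,Y_W,Q)$. As $\Omega'$ is independent of $\Omega^0$ given $V$, (F3) shows that
\[
H(R_\cN\mid X^\theta,R',R_K)\ge H(R_\cN\mid V,\theta,Q,R_K,\Omega')=\sum_WH_W .
\]
Therefore
\begin{equation}\label{eq:split}
I(X^\theta;R_\cN\mid R',R_K)\le\sum_W\big(H(R_W\mid R'_W)-H_W\big).
\end{equation}

\emph{Step 4: one block.} Fix $W$ and let $F=(R'_W,Q')$. By (F1), $F$ determines $Z_W$. So for every $J\subseteq W$,
\begin{equation}\label{eq:up}
H(R_W\mid F,Y_J)\le H(R_W\mid Z_W,Y_J,Q)+\kappa .
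\end{equation}
In the other direction, $H(R_W\mid F,Y_W)\ge H(R_W\mid V,\theta,Q,\Omega')=H_W$.

By (F1), $(Y_W,F)$ has the law of $(Y_W,R_W,Q)$. Since $|W|\le k$ and each response uses only one server's data, the $Y_j$, $j\in W$, are independent given $F$. Hence
\[
I(Y_W;R_W\mid F)\le\sum_{j\in W}I(Y_j;R_W\mid F,Y_{W\setminus j})\le\Delta(W,B_W)+|W|\kappa .
\]
Using \eqref{eq:up} with $J=W$, we conclude that
\[
H(R_W\mid R'_W)\le\kappa+I(Y_W;R_W\mid F)+H(R_W\mid F,Y_W)\le H_W+\Delta(W,B_W)+(|W|+2)\kappa .
\]
Insert this in \eqref{eq:split}, and then insert \eqref{eq:free} and \eqref{eq:split} in \eqref{eq:dec}. The total coefficient of $\kappa$ is at most $1+k+3N\le3n$.
\end{proof}

Let $\nu_j=H(R_j\mid Y_j,Q)$ be the amount of noise in packet $j$. A singleton block with no tap costs $I(Y_j;R_j\mid Q)\le\delta-\nu_j$. Using only such blocks gives $C\le N/n$, the limit for $m\to\infty$ of the capacity conjectured in \cite{fghk}. Our concern is the further loss caused by the taps.

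\subsection{Deterministic servers and few tapped links}

\begin{theorem}\label{th:exact}
For GRS storage the following hold.
\begin{enumerate}
\item[(a)] $C_{\det}=(N-ke)^+/n$.
\item[(b)] If $k^2e\le N$, then $C=(N-ke)/n$.
\item[(c)] If $e\ge N$, then $C=0$.
\item[(d)] If $N/k^2<e<N$, then $C>C_{\det}$.
\end{enumerate}
The upper bounds in (a)--(c) hold for every linear MDS storage code.
\end{theorem}

\begin{proof}
The lower bounds in (a) and (b) are Theorem~\ref{th:scheme} with $r=1$. For the upper bounds, call $W$ a \emph{sum block} if its only tap is $Z_W=\sum_{j\in W}R_j$. Then $Z_W$ and $R_{W\setminus j}$ determine $R_W$, so
\begin{equation}\label{eq:sum}
\Delta(W,B_W)\le\sum_{j\in W}H(R_{W\setminus j}\mid Y_{W\setminus j},Q)\le(|W|-1)\sum_{j\in W}\nu_j .
\end{equation}
In each case we give a pattern and apply Lemma~\ref{le:block}.

(a) Here all $\nu_j$ are zero. Cover $\min\{ke,N\}$ servers by at most $e$ sum blocks, and leave the others as untapped singletons. The cost is at most $(N-ke)^+\delta$.

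(b) Form $e$ sum blocks of size $k$ from the $ke$ servers of $\cN$ with the smallest $\nu_j$, and let $\nu$ be the largest of these $ke$ values. Leave the others as untapped singletons. The cost is at most
\[
(k-1)ke\,\nu+(N-ke)(\delta-\nu)=(N-ke)\delta-(N-k^2e)\nu\le(N-ke)\delta .
\]

(c) Make every server of $\cN$ a sum block of size one. By \eqref{eq:sum} the cost is zero.

(d) If $ke\ge N$, then $C_{\det}=0$, while $C>0$ by Corollary~\ref{co:xi}. Otherwise $C_{\det}=\Phi_1$, and $\Phi_2-\Phi_1=(k^2e-N)/(2kn)>0$.
\end{proof}

\subsection{Many tapped links}

Against noisy packets, sum blocks are not enough. We let the adversary tap the parity checks of random codes that have a common number $d$ of generators but many different lengths. The costs then telescope, as in the area theorem for EXIT functions \cite{akt}.

\begin{theorem}\label{th:asym}
Let $e<N$. For GRS storage,
\[
\frac{N\xi}{n}\le C\le\frac{N\xi}{n}+\frac6k+\frac{10}{\sqrt n}.
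\]
The upper bound holds for every linear MDS storage code.
\end{theorem}

\begin{proof}
The lower bound is Corollary~\ref{co:xi}. Put $b=\min\{k,\lceil\sqrt N\rceil\}$ and $d=\lceil b\xi\rceil+5$. We find a pattern of cost at most $(Nd/b+2b)\delta$. By Lemma~\ref{le:block} this suffices, since
\[
Nd/b+2b\le N\xi+6N/b+2b\le N\xi+6N/k+10\sqrt N .
\]
If $d>b$, untapped singletons will do. So assume $d\le b$.

A \emph{type} is a matrix $\Gamma\in\Fq^{d\times w}$ with $1\le w=w(\Gamma)\le b$. A block of type $\Gamma$ is an ordered set $W$ of $w$ servers, with the rows of $B_W$ forming a basis of the right kernel of $\Gamma$. It uses $e(\Gamma)=w-\rk\Gamma$ taps. Let $\bar\Delta(\Gamma)$ be its mean cost when the $w$ distinct servers are drawn uniformly from $\cN$. Below, $\mathsf E_w$ denotes the mean over uniform $\Gamma\in\Fq^{d\times w}$.

\emph{Cost.} Let $U\in\Fq^{d\times\delta}$ be uniform and independent of everything else, and put $\tilde R_W=R_W+\Gamma^{\top}U$. Then $\tilde R_W$ is a uniformly random solution of $B_W\tilde R_W=Z_W$. It determines $Z_W$, and given $Z_W$ it is independent of $(X,Q,R)$. So for $J\subseteq W$,
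\[
H(R_W\mid Z_W,Y_J,Q)=H(\Gamma^\top U\mid\tilde R_W,Y_J,Q)=H(U\mid\tilde R_W,Y_J,Q)-(d-\rk\Gamma)\delta .
\]
Let $O_j=(\tilde R_j,Y_j)$. Take $J=W\setminus j$ and $J=W$, and drop $\tilde R_j$ from the first conditioning. This gives
\[
\Delta(W,B_W)\le\sum_{j\in W}\big(H(U\mid O_{W\setminus j},Q)-H(U\mid O_W,Q)\big).
\]
Let $\psi_w$ be the mean of $H(U\mid O_W,Q)$ over $w$ random servers and a uniform $\Gamma$, and let $\psi_0=d\delta$. Deleting one server and its column of $\Gamma$ gives the same experiment with $w-1$ in place of $w$. Hence $\mathsf E_w\bar\Delta(\Gamma)\le w(\psi_{w-1}-\psi_w)$, and
\begin{equation}\label{eq:cost}
\sum_{w=1}^b\frac{\mathsf E_w\bar\Delta(\Gamma)}{w}\le d\delta .
\end{equation}

\emph{Number of taps.} The mean size of the kernel of $\Gamma$ is at most $1+q^{w-d}$. By Jensen's inequality,
\[
\mathsf E_w\,e(\Gamma)\le\log(1+q^{w-d})\le(w-d)^++\frac{2^{-|w-d|}}{\ln2}.
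\]
We have $1/w\le1/d$ for $w\ge d$, and $1/w\le(1+d-w)/d$ for $1\le w<d$. Thus $\sum_{w\ge1}2^{-|w-d|}/w\le5/d$. For $w>d$ and $w-1\le y\le w$, we have $1-d/w\le1-(d-1)/y$. With $x=(d-1)/b$, these estimates give
\[
\frac1b\sum_{w=1}^b\frac{\mathsf E_w\,e(\Gamma)}{w}\le\varphi(x)+\frac{8}{bd}.
\]
Now $x-\xi\ge4/b$ and $\varphi'(x)\le0$, and $\varphi''\ge1/x$ on $(0,x]$. By Taylor's formula, $\varphi(\xi)\ge\varphi(x)+8/(b^2x)\ge\varphi(x)+8/(bd)$. Therefore
\begin{equation}\label{eq:taps}
\frac1b\sum_{w=1}^b\frac{\mathsf E_w\,e(\Gamma)}{w}\le\varphi(\xi)=\frac eN .
\end{equation}

\emph{Rounding.} Consider the polytope of weights $y_\Gamma\ge0$ with
\[
\sum_\Gamma y_\Gamma\,w(\Gamma)=N,\qquad\sum_\Gamma y_\Gamma\,e(\Gamma)\le e .
\]
By \eqref{eq:taps} it contains the point $y_\Gamma=Nq^{-d\,w(\Gamma)}/(b\,w(\Gamma))$. By \eqref{eq:cost}, this point satisfies $\sum_\Gamma y_\Gamma\bar\Delta(\Gamma)\le Nd\delta/b$. Some vertex $y$ satisfies the same inequality. It has at most two nonzero coordinates, because there are only two constraints besides nonnegativity.

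Take $\lfloor y_\Gamma\rfloor$ blocks of each type $\Gamma$. They use at most $e$ taps and leave fewer than $2b$ servers, which become untapped singletons of cost at most $\delta$ each. Assign the servers of $\cN$ to these blocks uniformly at random. The mean cost is at most $(Nd/b+2b)\delta$, so some assignment costs no more.
\end{proof}

\begin{remark}
Let $k\to\infty$ with $N/n\to\alpha>0$ and $e/N\to\zeta\in[0,1)$. By Theorem~\ref{th:asym}, the capacity for GRS storage tends to $\alpha\,\varphi^{-1}(\zeta)$, for every $q$. For small $\zeta$ we have $\varphi^{-1}(\zeta)=1-\sqrt{2\zeta}+O(\zeta)$. The loss thus grows as the square root of the number of tapped links, whereas it is linear in the single-source problem of \cite{sk}.
\end{remark}

\section{Conclusion}

We studied PIR from GRS-coded storage when relays observe $e$ combinations of the responses, assuming negligible upload, no shared randomness and many files. Each tapped link costs deterministic servers as much as $k$ colluders. Local noise increases the capacity exactly when $N/k^2<e<N$, and layered noise is asymptotically optimal as $k\to\infty$.

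For fixed $k\ge2$ and $N/k^2<e<N$, the exact capacity is not determined here. Our upper bound uses only blocks of at most $k$ servers, whose data are independent, and larger blocks may give more. It would also be of interest to find the tradeoff when the upload is a fixed fraction of the file size.

\begin{thebibliography}{99}
\bibitem{chor} B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, 1998.
\bibitem{sjcoll} H.~Sun and S.~A. Jafar, ``The capacity of robust private information retrieval with colluding databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{bucoded} K.~Banawan and S.~Ulukus, ``The capacity of private information retrieval from coded databases,'' arXiv:1609.08138.
\bibitem{fghk} R.~Freij-Hollanti, O.~Gnilke, C.~Hollanti, and D.~Karpuk, ``Private information retrieval from coded databases with colluding servers,'' arXiv:1611.02062.
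\bibitem{sjconj} H.~Sun and S.~A. Jafar, ``Private information retrieval from MDS coded data with colluding servers: Settling a conjecture by Freij-Hollanti et al.,'' arXiv:1701.07807.
\bibitem{holzbaur} L.~Holzbaur, R.~Freij-Hollanti, J.~Li, and C.~Hollanti, ``Towards the capacity of private information retrieval from coded and colluding servers,'' arXiv:1903.12552.
\bibitem{squeeze} R.~Sun, R.~Tao, J.~Xu, and Y.~Zhang, ``A disguise-and-squeeze PIR scheme for the MDS-TPIR setting and beyond,'' arXiv:2603.10769.
\bibitem{twh} R.~Tajeddine, A.~Wachter-Zeh, and C.~Hollanti, ``Private information retrieval over random linear networks,'' arXiv:1810.08941.
\bibitem{ho} T.~Ho, M.~M\'edard, R.~Koetter, D.~R. Karger, M.~Effros, J.~Shi, and B.~Leong, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{mp} U.~Mart\'inez-Pe\~nas, ``Private information retrieval from locally repairable databases with colluding servers,'' arXiv:1901.02938.
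\bibitem{sk} D.~Silva and F.~R. Kschischang, ``Universal secure network coding via rank-metric codes,'' arXiv:0809.3546.
\bibitem{wss} Q.~Wang, H.~Sun, and M.~Skoglund, ``The capacity of private information retrieval with eavesdroppers,'' arXiv:1804.10189.
\bibitem{buwtc} K.~Banawan and S.~Ulukus, ``Private information retrieval through wiretap channel II: Privacy meets security,'' arXiv:1801.06171.
\bibitem{rado} R.~Rado, ``A theorem on independence relations,'' \emph{Quart. J. Math.}, vol.~13, 1942.
\bibitem{perfect} H.~Perfect, ``A generalization of Rado's theorem on independent transversals,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~66, 1969.
\bibitem{rs} R.~M. Roth and G.~Seroussi, ``On generator matrices of MDS codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, 1985.
\bibitem{tb} I.~Tamo and A.~Barg, ``A family of optimal locally recoverable codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
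\bibitem{narayanan} H.~Narayanan, \emph{Submodular Functions and Electrical Networks}. North-Holland, 1997.
\bibitem{zy} Z.~Zhang and R.~W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.
\bibitem{montanari} A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, 2008.
\bibitem{rt} P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. ACM-SIAM SODA}, 2012.
\bibitem{akt} A.~Ashikhmin, G.~Kramer, and S.~ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.
\end{thebibliography}

\end{document}
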